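# Sequential testing of *n*-out-of-*n* systems: Size and strength of master problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** An *n*-out-of-*n* system is diagnosed by running precedence-related tests until one fails or all have succeeded. Rostami, Creemers, Wei and Leus proposed a Dantzig-Wolfe formulation for minimizing the expected cost, with one column for each test and set of earlier tests, and found its linear bound to be weak. We determine how far any master problem over these columns can improve that bound, provided that its constraints do not depend on the costs and probabilities. The threshold is $2^{\Theta(\sqrt n)}$ linking variables. With $r$ linking variables, where $n^2\le r\le 2^{\alpha\sqrt n}$ for a small constant $\alpha$, the worst-case gap is $2^{\Omega(n/\log r)}$, even if all valid inequalities in these variables are imposed. The exponent is tight up to a factor $O(\log n)$. With $2^{O(\sqrt{n/\varepsilon})}$ suitable variables and all their valid inequalities, the gap is at most $1+\varepsilon$ for every precedence graph. If the constraints may depend on the costs, then a number of cuts logarithmic in the cost range gives a gap of at most $2+\varepsilon$.

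**Keywords:** sequencing, system testing, column generation, integrality gap, lower bounds.

## 1 Introduction and related work

Before an aircraft returns to service it passes a series of checks, and a single failed check keeps it on the ground. Some checks are expensive, some are likely to fail, and some can be carried out only after others. An engineer proposes an order. How can we certify that no other order is much cheaper? In integer programming the usual certificate is a linear relaxation. This article asks how large that relaxation has to be.

Sequential testing of *n*-out-of-*n* (serial) systems is solved by a ratio rule if the tests are unrelated [13]. It remains polynomially solvable for forests [6] and series-parallel orders [14], and is NP-hard for general orders [9]. Sidney [18] gives a decomposition theorem for the general case. Approximation algorithms for related ordering and testing problems appear in [7, 8, 20], and Ünlüyurt [21] reviews the recent literature.

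Our starting point is the work of Rostami et al. [16], who develop precedence theorems, a dynamic program (DP) and a branch-and-price algorithm. Each column of their master problem specifies one test and the set of tests performed before it. The columns are tied together by linear ordering variables. In their experiments branch-and-price loses to the DP, which they attribute to weak linear bounds. The natural remedies are stronger inequalities and richer linking variables, for instance for positions or for triples of tests.

Known lower bounds on the size of linear programs [3, 10] do not tell us whether such remedies can work. Those bounds count all inequalities, including the nonnegativity of the columns, whereas column generation accepts exponentially many columns from the outset. Closer to our question, Cifuentes et al. [5] and Angulo and Dey [2] close duality gaps of decomposed integer programs by adding linking constraints, and [2] bounds from below the number of rows needed from a specified family. We allow arbitrary real rows. We are not aware of an earlier worst-case analysis of master problems for sequential testing.

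We obtain four results. In the first three, the constraints may depend on the precedence graph but not on the costs or probabilities.

1. For every partial order of large width $w$, a master problem with $r\le2^{\alpha\sqrt w}$ linking variables has gap $2^{\Omega(w/\log(wr))}$. Without precedence constraints, polynomially many linking variables thus leave a gap of $2^{\Omega(n/\log n)}$. The bound also holds on instances to which the precedence theorems of [16] add nothing.
2. For every partial order, $2^{O(\sqrt{n/\varepsilon})}$ linking variables, with all their valid inequalities, give a gap of at most $1+\varepsilon$. An explicit system of $n^{O_\varepsilon(\sqrt w)}$ equations gives $2+\varepsilon$.
3. Below the threshold, $r\ge n^2$ linking variables suffice for a gap of $2^{O(n\log n/\log r)}$, which nearly matches the lower bound.
4. A simple family of cost-dependent cuts, whose size is logarithmic in the cost range, gives a gap of at most $2+\varepsilon$.

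The square root has the same origin as in approximate inclusion-exclusion [12] and in the quantum communication complexity of set disjointness [1, 15]. We use Sherstov's pattern matrix method [17], and an interpolation formula modeled on Špalek's dual polynomial [19]. The new part of the lower bound is a recursion that makes a dual solution grow by a factor $2^{\Omega(\log(wr))}$ across each of about $w/\log^2(wr)$ blocks of tests.

Section 2 defines the master problems. The lower bound is proved in Section 3 and the upper bounds in Section 4. Section 5 concludes.

## 2 Problem statement

Let $N$ be a set of $n$ tests with costs $c_i\ge0$ and independent success probabilities $p_i\in[0,1]$. Let $E$ be a partial order on $N$, and let $w$ be its *width*, the largest size of an antichain. We write $c(C)=\sum_{i\in C}c_i$ and $P(C)=\prod_{i\in C}p_i$. A *sequence* is a linear extension of $E$. If $C_i$ is the set of tests before $i$, the expected cost of the sequence is $\sum_i c_iP(C_i)$. The minimum is denoted by OPT. Logarithms are binary unless another base is shown.

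An *ideal* is a set that contains all predecessors of its members. A *column* is a pair $(i,C)$ with $i\notin C$ such that $C$ and $C\cup\{i\}$ are ideals. A sequence $L$ uses $n$ columns, and $z^L$ is their incidence vector. Given a real matrix $A$ with $r\ge 1$ rows, we call the entries of $Az$ the *linking variables* and consider

$$\text{MP}(A)\qquad \min\quad \operatorname{cost}(z)=\sum_{(i,C)}c_iP(C)\,z_{iC} \tag{2.1}$$

$$\text{s.t.}\quad Az\in\operatorname{conv}\{Az^L: L\text{ a sequence}\},\qquad z\ge0. \tag{2.2}$$

The *gap* of $A$ is the least $\gamma$, possibly infinite, such that OPT is at most $\gamma$ times the value of MP$(A)$ for all $c$ and $p$. The matrix is thus chosen after $E$ but before $c$ and $p$.

Constraint (2.2) implies every valid linear or convex constraint on the linking variables. A lower bound on the gap therefore applies to every master problem with $r$ valid rows. It also applies to one with exponentially many cuts expressed in $r$ variables. Admitting columns that are not ideals can only weaken the relaxation.

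For $S\subseteq N$ and $i\in N$, define

$$x_{S,i}=\sum_{C\supseteq S}z_{iC}. \tag{2.3}$$

In a sequence, $x_{S,i}=1$ iff all tests in $S$ precede $i$. The formulation of [16] uses the variables with $|S|\le1$.

**Example:** Take three unrelated tests with unit costs and common success probability $p$, so that $\mathrm{OPT}=1+p+p^2$. Put $z_{i,\{j\}}=1/2$ for all $i\ne j$. The variables (2.3) with $|S|\le1$ take the same values as for a uniformly random sequence, but $\operatorname{cost}(z)=3p$. The formulation of [16] therefore has infinite gap, even with all facets of the linear ordering polytope. □

Linear programming duality gives:

**Lemma 1.** *The value of* MP$(A)$ *is the maximum of $\min_L a\cdot z^L$ over all vectors $a$ in the row space of $A$ that satisfy $a(i,C)\le c_iP(C)$ for every column.*

For a nonempty antichain $F$, let $I_F$ be the instance with $c_i=1,\ p_i=0$ on $F$ and $c_i=0,\ p_i=1$ elsewhere. Its objective vector is

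$$\chi_F(i,C)=\mathbf 1[\,i\in F,\ C\cap F=\emptyset\,].$$

Every sequence costs exactly 1 in $I_F$. These instances already show that an exact master problem is as large as the DP of [16], whose states are the complements of the ideals.

**Proposition 1.** *If $E$ has $\Phi$ ideals, then the least number of rows of a matrix with gap 1 is $\Phi-1$.*

**Proof:** View $(i,C)$ as an arc from $C$ to $C\cup\{i\}$. The $\Phi-1$ conservation equations for a unit flow from $\emptyset$ to $N$ give gap 1.

Conversely, if the gap is 1, Lemma 1 yields $a\le\chi_F$ with $a\cdot z^L\ge\chi_F\cdot z^L$ for all $L$. Every column lies in some sequence, so $\chi_F=a$ belongs to the row space. Let $J_F$ be the largest ideal disjoint from $F$. The map $F\mapsto J_F$ is a bijection onto the $\Phi-1$ proper ideals, and $\chi_F(i,C)=\mathbf 1[C\subseteq J_F]-\mathbf 1[C\cup\{i\}\subseteq J_F]$. If $\sum_F\beta_F\chi_F=0$, then $\sum_F\beta_F\mathbf 1[C\subseteq J_F]$ is constant on the ideals, and it is zero at $C=N$. Evaluating it at a maximal $J_F$ with $\beta_F\neq0$ would give a contradiction. Hence the $\chi_F$ are linearly independent. □

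## 3 Lower bound

A dual solution for $I_F$ must be positive on the column that reaches $F$ first, and nonpositive on all later columns. We show that if its rank is small, its early entries must be exponentially large.

### 3.1 Two auxiliary results

Fix an integer $d\ge1$ and let $t_j=1+8j^2$ for $j=0,\dots,d$.

**Lemma 2.** *There are numbers $\ell_0,\dots,\ell_d$ such that $g(0)=\sum_j\ell_jg(t_j)$ for every polynomial $g$ of degree at most $d$, and*

$$0<\ell_0\le\frac54,\qquad \sum_{j=1}^d|\ell_j|\,e^{t_j/(18d)}\le\frac23. \tag{3.1}$$

**Proof:** Take the Lagrange coefficients $\ell_j=\prod_{l\ne j}t_l/(t_l-t_j)$. Then $\ell_0=\prod_{l=1}^d(1+1/(8l^2))\le e^{\pi^2/48}<5/4$. For $j\ge1$ we have $\prod_{l\ne j}|l^2-j^2|=(d-j)!\,(d+j)!/2$, and so

$$|\ell_j|=\frac{2\ell_0}{t_j}\prod_{l=1}^j\frac{d-j+l}{d+l}\le\frac{5}{16j^2}\,e^{-j^2/(2d)}.$$

Since $t_j\le9j^2$, the sum in (3.1) is at most $5\pi^2/96<2/3$. □

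The next lemma transfers this formula from polynomials to matrices of low rank. Let $B$ be a set of size $b$, and suppose that

$$m\ge t_d,\qquad b\le8m,\qquad 2m\le k\le b-2m. \tag{3.2}$$

We write $\mathbb E_t$ for the average over all pairs $X,C\subseteq B$ with $|X|=m$, $|C|=k$ and $|X\cap C|=t$.

**Lemma 3.** *Let $H(X,C)$ be a matrix indexed by the $m$-subsets and the $k$-subsets of $B$, of rank at most a positive integer $R$. Suppose that $H\ge0$ on disjoint pairs and $-1\le H\le0$ on intersecting pairs. Then*

$$\mathbb E_0\min\{H,1\}\le\sum_{j=1}^d|\ell_j|\,\mathbb E_{t_j}|H|+5R^{3/2}2^{-d/2}.$$

**Proof:** We first remove the *large* entries, meaning those above $R$. They occur only at disjoint pairs. Choose a maximal list of large entries $(X_l,C_l)$ with $X_l\cap C_{l'}\neq\emptyset$ whenever $l\ne l'$. The list has at most $R$ members, because $R+1$ of them would give a strictly diagonally dominant, and hence nonsingular, submatrix.

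Obtain $H'$ by setting to zero every row disjoint from some $C_l$ and every column disjoint from some $X_l$. Its rank is at most $R$, and $|H'|\le R$ by maximality. A fixed $k$-set and a random $m$-set, or a fixed $m$-set and a random $k$-set, are disjoint with probability at most $(1-k/b)^m\le(3/4)^m\le2^{-d}$. Under $\mathbb E_0$ both marginals are uniform, so

$$\mathbb E_0\min\{H,1\}\le\mathbb E_0H'+2R\,2^{-d}. \tag{3.3}$$

Define $\psi$ on $\{0,\dots,m\}$ by $\psi(0)=1$, $\psi(t_j)=-\ell_j$, and $\psi=0$ elsewhere. By Lemma 2, $\sum_t|\psi(t)|\le3$, and $\psi$ is orthogonal to the polynomials of degree at most $d$. We claim that

$$\Big|\sum_t\psi(t)\,\mathbb E_tH'\Big|\le3R^{3/2}2^{-d/2}. \tag{3.4}$$

The proof follows the pattern matrix argument of [17]. Label $4m$ elements of $B$ at random by the triples in $\{1,\dots,m\}\times\{1,2\}\times\{\pm1\}$, and choose a random set $Z$ of $k-2m$ other elements. For independent uniform $V\in\{1,2\}^m$, $\omega\in\{\pm1\}^m$ and $\xi\in\{\pm1\}^{m\times2}$, put

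$$X=\{(u,V_u,\omega_u)\}_u,\qquad C=Z\cup\{(u,v,\xi_{uv})\}_{u,v},\qquad y_u=\omega_u\xi_{u,V_u}.$$

The vector $y$ is uniform, and $|X\cap C|$ equals the number $|y|$ of its positive entries. Given $y$, the pair $(X,C)$ is uniform among the pairs with that intersection size. The sum in (3.4) is therefore $\mathbb E[H'(X,C)\Psi(y)]$, where $\Psi(y)=2^m\psi(|y|)/\binom m{|y|}$.

The Fourier coefficient $\widehat\Psi(S)$ equals $\sum_t\psi(t)\,\mathbb E[\prod_{u\in S}y_u\mid |y|=t]$. The conditional expectation is a polynomial in $t$ of degree at most $|S|$, and lies in $[-1,1]$. Thus $|\widehat\Psi(S)|\le3$, and $\widehat\Psi(S)=0$ for $|S|\le d$.

Fix the labels and $Z$, and use $L^2$ norms for the uniform measures. Write $H'=\sum_l g_l(V,\omega)f_l(\xi)$ with at most $R$ terms and orthonormal $f_l$. Then $\sum_l\|g_l\|^2\le R^2$, so $\sum_l\|g_l\|\le R^{3/2}$. With $S_V=\{(u,V_u):u\in S\}$,

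$$\mathbb E_\xi[\Psi(y)f_l(\xi)]=\sum_S\widehat\Psi(S)\,\widehat{f_l}(S_V)\prod_{u\in S}\omega_u .$$

The mean square of this function of $(V,\omega)$ is $\sum_S\widehat\Psi(S)^2\,\mathbb E_V\widehat{f_l}(S_V)^2$. The set $S_V$ is uniform over $2^{|S|}$ sets, and distinct $S$ give distinct sets. By Parseval's identity the mean square is at most $9\cdot2^{-d}$. The Cauchy-Schwarz inequality now yields (3.4).

Finally, $\ell_0\mathbb E_{t_0}H'\le0$ and $|H'|\le|H|$. Combining (3.3) and (3.4) proves the lemma. □

### 3.2 The main bound

Using these lemmas, we prove:

**Theorem 1.** *Let $E$ have width $w$, let $A$ have $r$ rows, and put $d=\lceil6\log(wr)\rceil+33$. If $w\ge49d^2$, then the gap of $A$ is at least $2^{w/(784d)}$.*

**Proof:** Set

$$m=8d^2+2,\qquad h=\lfloor w/(49d^2)\rfloor,\qquad \theta=2^{d/8},\qquad \eta=5\cdot2^{-d/4}.$$

For $R=wr$, the error term in Lemma 3 is at most $\eta$. In an antichain $W$ of size $w$, choose disjoint blocks $B_1,\dots,B_h$ of size $6m$ and one further test $i_0$. Call $F\subseteq W$ *admissible* if $|F|=hm+1$.

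Let $1/\gamma$ be the smallest value of MP$(A)$ on an instance $I_F$ with $F$ admissible. If this value is zero, we are done. Otherwise we show that $\gamma\ge\theta^h$, which suffices because $h\ge w/(98d^2)$.

*Dual solutions.* By Lemma 1, for each admissible $F$ the row space of $A$ contains a vector $a_F\le\gamma\chi_F$ whose sum along every sequence is at least 1. Let $W^-$ be the set of strict predecessors of tests in $W$. For $C\subseteq W$ and $i\in W\setminus C$, we abbreviate $a_F(i,W^-\cup C)$ to $a_F(i,C)$. For $j\in F$ and $C'\subseteq W\setminus F$ we have

$$1\le a_F(j,C')\le\gamma, \tag{3.5}$$

$$-a_F(j,C')\le a_F(i,C)\le0\qquad\text{if } C\supseteq C'\cup\{j\}. \tag{3.6}$$

Indeed, some sequence uses the column or columns in question, and $(j,C')$ is the only column of that sequence on which $a_F$ can be positive.

*The induction.* We prove the following statement for $s=h,h-1,\dots,0$.

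> For any $m$-subsets $X_l\subseteq B_l$ ($l\le s$), there are an admissible $F$ with $F\cap B_l=X_l$ ($l\le s$) and a test $i\in F\setminus\bigcup_{l\le s}B_l$ such that $a_F(i,C)\ge\theta^{h-s}$ for all $C\subseteq\bigcup_{l\le s}(B_l\setminus X_l)$.

For $s=h$, take $F=\{i_0\}\cup\bigcup_lX_l$ and $i=i_0$, and use (3.5). For $s=0$, the statement and (3.5) give $\gamma\ge\theta^h$.

Assume the statement for some $s\ge1$. Fix $X_1,\dots,X_{s-1}$ and put

$$Y=\bigcup_{l<s}(B_l\setminus X_l),\qquad B=B_s,\qquad M=\theta^{h-s+1}.$$

For each $m$-subset $X$ of $B$, the statement with $X_s=X$ supplies a set $F_X$ and a test $i_X$. For $C\subseteq B$ and $i\in W\setminus(Y\cup C)$, define

$$b_X(i,C)=a_{F_X}(i,Y\cup C)/M.$$

Note that $F_X\cap(Y\cup B)=X$, and that $b_X(i_X,C)\ge1/\theta$ whenever $C\cap X=\emptyset$.

Suppose that $b_X(i,C)<-1$ for some $X,i,C$ with $C\cap X\ne\emptyset$, and take $j\in C\cap X$. By (3.6), $a_{F_X}(j,C')\ge M$ for all $C'\subseteq Y$. The statement for $s-1$ then holds with $F_X$ and $j$.

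It remains to rule out the case in which no such entry exists. In that case (3.6) gives

$$-\min\{b_X(j,C\setminus X),1\}\le b_X(i,C)\le0\qquad\text{for all }j\in C\cap X. \tag{3.7}$$

*Decay within the block.* For $0\le k\le4m$, let $f(k)\in[0,1]$ be the average of $\min\{b_X(j,C),1\}$ over all $X$, all $j\in X$ and all $k$-subsets $C$ of $B\setminus X$.

Let $2m\le k\le4m$. For fixed $i\in B$, consider the matrix with entries $b_X(i,C)$, whose rows are the sets $X\setminus\{i\}$ with $i\in X$ and whose columns are the $k$-subsets of $B\setminus\{i\}$. Its rows are restrictions of vectors in the row space of $A$, so its rank is at most $r$. By (3.5) and (3.7), Lemma 3 applies on the ground set $B\setminus\{i\}$, with $m-1$ in place of $m$.

Average the resulting inequalities over $i$. In a term with $|C\cap X|=t\ge1$, apply (3.7) with $j$ uniform in $C\cap X$. By symmetry, $(X,j,C\setminus X)$ is uniform among the triples that define $f(k-t)$. We obtain

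$$f(k)\le\sum_{l=1}^d|\ell_l|\,f(k-t_l)+\eta\qquad(2m\le k\le4m).$$

It follows by induction on $k$ that

$$f(k)\le e^{-(k-2m)/(18d)}+3\eta\qquad(0\le k\le4m). \tag{3.8}$$

This is trivial for $k\le2m$, and the induction step is (3.1).

*The contradiction.* Now consider the matrix $b_X(i_X,C)$ with $|C|=4m$. Its rows fall into at most $w$ groups according to $i_X$, and each group has rank at most $r$. Its entries on disjoint pairs are at least $1/\theta$. Lemma 3, followed by (3.7), (3.8) and (3.1), gives

$$2^{-d/8}\le\sum_{l=1}^d|\ell_l|\,f(4m-t_l)+\eta\le e^{-m/(9d)}+3\eta\le16\cdot2^{-d/4}.$$

This is false for $d\ge33$. □

The instances $I_F$ have probabilities 0 and 1. Both OPT and the cost of a fixed $z$ are continuous in $p$, so the bound is also approached with probabilities in $(0,1)$.

### 3.3 The effect of precedence theorems

Pre-processing would solve the instances $I_F$ immediately. A small modification prevents this.

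**Proposition 2.** *Let $E$ consist of $w$ disjoint chains $u_i\prec v_i$, and let $A$, $r$ and $d$ be as in Theorem 1, with $w\ge49d^2$. There is an instance on which* OPT *is at least $\frac12\,2^{w/(784d)}$ times the value of* MP$(A)$*, and to which Theorems 1–3 of [16] add no precedence constraint.*

**Proof:** Restrict attention to solutions that perform each $v_i$ directly after $u_i$. Adding the two corresponding columns of $A$ gives a matrix $A'$ with $r$ rows for $w$ unrelated tests. Every feasible solution of MP$(A')$ lifts to one of MP$(A)$. Let $F$ be the set found for $A'$ in the proof of Theorem 1, so $|F|\ge3$.

Give every $u_i$ probability 1 and every $v_i$ cost 0. Put $(c_{u_i},p_{v_i})=(1,0)$ for $i\in F$ and $(c_{u_i},p_{v_i})=(\varepsilon,1-\varepsilon)$ otherwise. As $\varepsilon\to0$, OPT tends to 1, and the cost of a lifted solution tends to its cost in $I_F$. This gives the ratio.

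Consider two tests in different chains. Theorem 1 of [16] would require the ratio $c/(1-p)$ of the first test of one chain to be at most that of the last test of the other. These ratios are $\infty$ and 0. Theorems 2 and 3 of [16] require their inequalities (3.13) and (3.14), respectively. The left-hand sides are zero, since they contain the factor $p_{v_f}=0$ for a third chain $f\in F$. The right-hand sides are positive, since every $u_i$ has positive cost and probability 1, and every $v_i$ has probability below 1. □

## 4 Upper bounds

### 4.1 Normalized instances

Call an instance *normalized* if every sequence costs at least 1, and every initial part of a sequence, with test set $C$, has expected cost at least $1-P(C)$. In a normalized instance,

$$c(N)\ge1\qquad\text{and}\qquad P(C)\ge1-c(C)\ \text{ for every ideal }C. \tag{4.1}$$

The following reduction uses the minimum-ratio blocks of Sidney [18]. The interleaving step is in the spirit of Weber's proof of the Gittins index theorem [22].

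**Lemma 4.** *If $z\ge0$ has cost at least $\beta\ge0$ in every normalized instance on $E$, then $\operatorname{cost}(z)\ge\beta\cdot\mathrm{OPT}$ in every instance on $E$.*

**Proof:** Append a dummy last test with cost 0 and probability 0. We build a sequence from blocks $L_1,\dots,L_s$. Let $S_k$ be the set of tests in the first $k$ blocks. Among the partial sequences $L$ that may follow $S_{k-1}$ and have $P(L)<1$, let $L_k$ be a longest one that minimizes

$$\rho(L)=\frac{\text{expected cost of }L\text{ on its own}}{1-P(L)},$$

and write $\rho_k=\rho(L_k)$. A block with $P(L_k)=0$ contains all remaining tests, so $P(S_{s-1})>0=P(S_s)$. The ratio of $L_kL_{k+1}$ is a weighted average of $\rho_k$ and $\rho_{k+1}$ with positive weights. Hence $\rho_1<\dots<\rho_s$.

Put $\rho_0=0$, $\delta_k=\rho_k-\rho_{k-1}$ and $\lambda_k=\delta_kP(S_{k-1})$. Then

$$\sum_k\lambda_k=\sum_k\rho_k\big(P(S_{k-1})-P(S_k)\big)\ge\mathrm{OPT}, \tag{4.2}$$

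because the middle expression is the cost of $L_1\cdots L_s$. If $\rho_1=0$, we omit $k=1$ below.

Define the instance $(c^k,p^k)$ as follows. Tests in $S_{k-1}$ have cost 0 and probability 1. A test $i\in L_l$ with $l\ge k$ has cost $c_i/\rho_l$ and probability $p_i$. We have

$$\sum_k\delta_kc_i^k\le c_i,\qquad P(S_{k-1})P^k(C)\le P(C), \tag{4.3}$$

and therefore $\sum_k\lambda_kc^k_iP^k(C)\le c_iP(C)$ for every column. By (4.2), it suffices to show that each $(c^k,p^k)$ is normalized.

Take an initial part of a sequence, with test set $C$. Its expected cost in instance $k$, minus $1-P^k(C)$, equals

$$\sum_{l\ge k}\ \sum_{i\in C\cap L_l}P^k(C_i\setminus L_l)\Big[P(C_i\cap L_l)\big(c_i/\rho_l-(1-p_i)\big)\Big].$$

For fixed $l$, the tests of $C\cap L_l$, in their given order, may follow $S_{l-1}$. The bracketed terms thus have nonnegative partial sums, by the minimality of $\rho_l$. Their multipliers are nonnegative and nonincreasing, so the inner sum is nonnegative by summation by parts. Including the dummy test shows that every complete sequence costs at least 1. □

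We also need a polynomial that nearly vanishes on the positive integers. Let $\mathsf T_D$ be the Chebyshev polynomial of odd degree $D$. For $\sigma>0$, put

$$u(t)=\left(\frac{\mathsf T_D(\sqrt{t/\sigma})}{D\sqrt{t/\sigma}}\right)^{6},\qquad q(t)=(1-t)\,u(t).$$

Both are polynomials of degree at most $3D-2$, and $q(t)\le\mathbf 1[t=0]\le u(t)$ for integers $t\ge0$, with equality at 0. Recall that $|\mathsf T_D|\le1$ on $[0,1]$ and $\mathsf T_D(x)\le(2x)^D$ for $x\ge1$. Using also $4x\le e^{2x}$, we get for $t\ge1$

$$\max\{|q(t)|,u(t)\}\le\Big(\frac{\sigma}{D^2}\Big)^3\frac1{t^2}\times\begin{cases}1&\text{if }t\le\sigma,\\ e^{6Dt/\sigma}&\text{if }t>\sigma.\end{cases} \tag{4.4}$$

### 4.2 Above the threshold

**Theorem 2.** *For every $E$ and $\varepsilon\in(0,1)$, some set of at most $n^{O(1)}(2n/w)^{O(\sqrt{w/\varepsilon})}$ variables (2.3) has gap at most $1+\varepsilon$. This number is $2^{O(\sqrt{n/\varepsilon})}$.*

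**Proof:** Take $\sigma=w$, and let $D$ be the least odd integer with $D\ge2\sqrt{w/\varepsilon}$. By (4.4), $\sum_{t=1}^w|q(t)|\le\varepsilon^3/32$.

*Choice of the variables.* We sample monomials, as in the standard passage from approximate norms to approximate rank [11]. The absolute values of the coefficients of $\mathsf T_D$ sum to at most $3^D$. Hence

$$q(t)=\sum_{j=0}^{3D}q_j(t/n)^j\qquad\text{with}\qquad\sum_j|q_j|\le\Lambda=(n+1)(9n/w)^{3D}.$$

Draw a uniform string in $N^{3D}$, and let $Q_j$ be the set of its first $j$ letters. For $Y\subseteq N$, the variable $\sum_jq_j\mathbf 1[Q_j\subseteq Y]$ has mean $q(|Y|)$ and absolute value at most $\Lambda$. By Hoeffding's inequality and a union bound, there are $O(n^3\Lambda^2\varepsilon^{-6})$ strings whose average $\tilde q(Y)$ is within $\varepsilon^3/(4n)$ of $q(|Y|)$ for every $Y$.

Use the variables $x_{S,i}$ for all $i$ and all sets $S=Q_j$ obtained from these strings, including $S=\emptyset$. Their number is as claimed. The second estimate follows from $\sqrt w\log(2n/w)=O(\sqrt n)$.

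Let $z$ be feasible, and let $\bar z$ be a convex combination of sequences with $Az=A\bar z$. The entries of each vector sum to $n$. For an antichain $F$ and $F'\subseteq F$, the vector $\mathbf 1[i\in F']\,\tilde q(C\cap F)$ belongs to the row space. Consequently,

$$\sum_{i\in F',\,C\cap F=\emptyset}z_{iC}\ \ge\sum_{i\in F',\,C}q(|C\cap F|)\,z_{iC}\ \ge\sum_{i\in F',\,C}q(|C\cap F|)\,\bar z_{iC}-\frac{\varepsilon^3}2\ \ge\sum_{i\in F',\,C\cap F=\emptyset}\bar z_{iC}-\varepsilon^3. \tag{4.5}$$

The last step holds because, in a sequence, the tests of $F$ have distinct values of $|C\cap F|$.

*The bound.* Consider a normalized instance and put $s=\varepsilon^2$. Independently, let each test *fail* with probability $1-p_i$ and *ring* with probability $1-e^{-sc_i}$. Let $F$ consist of the minimal tests among those that fail or ring, and let $F'$ consist of the ringing tests in $F$.

For a column $(i,C)$, we have $i\in F'$ and $C\cap F=\emptyset$ iff $i$ rings and no test in $C$ fails or rings. This event has probability

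$$P(C)\,e^{-sc(C)}(1-e^{-sc_i})\le s\,c_iP(C).$$

For a sequence $L$, define $\pi_L(t)=P(C_i)$ when $c(C_i)\le t<c(C_i)+c_i$, and $\pi_L(t)=0$ for $t\ge c(N)$. Taking expectations in (4.5) and dividing by $s$ gives

$$\operatorname{cost}(z)\ge\min_L\int_0^\infty e^{-st}\pi_L(t)\,dt-\varepsilon. \tag{4.6}$$

We claim that $\int_0^{1/\varepsilon}\pi_L\ge1-\varepsilon$. If $c(N)\le1/\varepsilon$, the integral is the cost of $L$, which is at least 1. If $\pi_L(1/\varepsilon)\ge\varepsilon$, the claim follows because $\pi_L$ is nonincreasing. Otherwise, the tests completed by $1/\varepsilon$ form an initial part with success probability below $\varepsilon$, whose expected cost is at least $1-\varepsilon$.

Since $e^{-st}\ge1-\varepsilon$ on $[0,1/\varepsilon]$, (4.6) gives $\operatorname{cost}(z)\ge1-3\varepsilon$. Apply Lemma 4, with $\varepsilon/6$ in place of $\varepsilon$. □

Theorem 2 uses the full convex hull in (2.2), which we have not described. A constant gap does not require it. Exactly one test of a set $S$ is performed last, so every sequence satisfies

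$$\sum_{i\in S}x_{S\setminus\{i\},\,i}=1. \tag{4.7}$$

For $|S|\le2$, these are the convexity and anti-symmetry constraints of [16].

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $\kappa$ with the following property. For every $E$, if $z\ge0$ satisfies (4.7) for all nonempty antichains $S$ with $|S|\le\kappa\sqrt w$, then $\operatorname{cost}(z)\ge\mathrm{OPT}/(2+\varepsilon)$ for all $c$ and $p$.*

**Proof:** Apply Weierstrass' theorem to $\max\{0,1+\ln y\}/y$ on $[0,1]$, and substitute $y=e^{-t}$. We obtain a finite sum $g(t)=\sum_{s\ge1}g_se^{-st}$, depending only on $\varepsilon$, with

$$(1-t)^+-\varepsilon e^{-t}\le g(t)\le(1-t)^+\qquad(t\ge0).$$

Choose $\eta>0$ with $\eta\sum_s|g_s|\le\varepsilon$. Take $\sigma=w$ and an odd $D=O_\varepsilon(\sqrt w)$ with $2(w/D^2)^3\le\eta$. Choose $\kappa$ so that $\kappa\sqrt w\ge3D$.

Let $F$ be a nonempty antichain and $j<3D$. Summing (4.7) over the $(j+1)$-subsets of $F$ gives

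$$\sum_{i\in F,\,C}\binom{|C\cap F|}{j}z_{iC}=\binom{|F|}{j+1}=\sum_{t=0}^{|F|-1}\binom tj .$$

By linearity, the two outer expressions remain equal with $q$ or $u$ in place of $\binom{\cdot}{j}$. By (4.4), $|\chi_F\cdot z-1|\le\eta$.

Consider a normalized instance, and let $\mu(t)$ be the sum of $z_{iC}$ over the columns with $c(C)\le t<c(C)+c_i$. For an integer $s\ge1$, let tests ring independently with probabilities $1-e^{-sc_i}$, and let $F$ be the set of minimal ringing tests. Then $F$ is nonempty with probability $1-e^{-sc(N)}$. Taking expectations gives

$$\left|\int_0^\infty e^{-st}\mu(t)\,dt-\int_0^{c(N)}e^{-st}\,dt\right|\le\eta/s.$$

Together with (4.1), this implies

$$\operatorname{cost}(z)\ge\int_0^\infty(1-t)^+\mu(t)\,dt\ge\int_0^\infty g(t)\mu(t)\,dt\ge\int_0^{c(N)}g(t)\,dt-\varepsilon\ge\frac12-2\varepsilon.$$

Rescale $\varepsilon$ and apply Lemma 4. □

### 4.3 Below the threshold

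**Theorem 4.** *For every $E$ and every odd $D\ge1$, some matrix with at most $n^{3D-1}$ rows has gap at most $8n\,e^{12n/D}$.*

**Proof:** Put $\delta=12/D$ and $\sigma=D^2/2$. By (4.4), $\sum_{t\ge1}e^{-\delta t}|q(t)|\le1/2$. Use the linking variables $\sum_{C\supseteq S}e^{-\delta|C|}z_{iC}$ for $i\notin S$ and $|S|\le3D-2$. For every nonempty antichain $F$, the row space contains

$$a(i,C)=\mathbf 1[i\in F]\,e^{-\delta|C|}\,q(|C\cap F|)\le\chi_F(i,C).$$

Suppose that $k$ tests precede the first member of $F$ in a sequence. The member of $F$ that follows $t$ other members then has $|C|\ge k+t$. The sum of $a$ along the sequence is therefore at least $e^{-\delta k}/2$. Hence $\chi_F\cdot z\ge e^{-\delta n}/2$ for every feasible $z$.

In a normalized instance, let $F$ consist of the minimal tests among those with $c_i\ge1/(2n)$. By (4.1), $F$ is nonempty, and every ideal $C$ disjoint from $F$ has $P(C)\ge1/2$. Thus $\operatorname{cost}(z)\ge\chi_F\cdot z/(4n)$, and Lemma 4 applies. □

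Let $G(n,r)$ be the maximum, over partial orders on $n$ tests, of the best gap attainable with $r$ linking variables. We apply Theorem 1 with $E=\emptyset$, Theorem 2, and Theorem 4 with the largest odd $D$ for which $n^{3D-1}\le r$. We conclude:

**Corollary 1.** *There is a constant $\alpha>0$ such that, for large $n$ and $n^2\le r\le2^{\alpha\sqrt n}$,*

$$2^{\Omega(n/\log r)}\le G(n,r)\le2^{O(n\log n/\log r)}.$$

*For every fixed $\gamma>1$, the least $r$ with $G(n,r)\le\gamma$ is $2^{\Theta(\sqrt n)}$.*

### 4.4 Cuts that depend on the costs

Theorem 1 needs its assumption that the rows are fixed before the data. For $0<T\le c(N)$, every sequence satisfies the *budget cut*

$$\sum_{(i,C):\ c(C)<T}c_i\,z_{iC}\ge T, \tag{4.8}$$

because the tests started before $T$ has been spent cost at least $T$ in total. Assume $c(N)>0$, and let $c_{\min}$ be the smallest positive cost. The factor 2 below parallels the one for Sidney's decomposition with weighted completion times [4].

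**Theorem 5.** *Let $\varepsilon>0$. If $z\ge0$ satisfies (4.8) for all $T=c_{\min}(1+\varepsilon)^j\le c(N)$, $j=0,1,\dots$, then $\operatorname{cost}(z)\ge\mathrm{OPT}/(2+2\varepsilon)$, for every $E$ and $p$.*

**Proof:** The left-hand side of (4.8) is nondecreasing in $T$ and constant on $(0,c_{\min}]$. It is therefore at least $T/(1+\varepsilon)$ for all $T\in(0,c(N)]$. In the notation of the proof of Lemma 4, define the nonincreasing function

$$\tau(v)=\sum_k\delta_k\left(1-\frac{v}{P(S_{k-1})}\right)^+.$$

By (4.1) and (4.3), $c(N)\ge\tau(0)$, and $c(C)\ge\tau(P(C))$ for every ideal $C$. Thus $c(C)<\tau(v)$ implies $P(C)>v$, and

$$\operatorname{cost}(z)=\int_0^1\sum_{(i,C):\,P(C)>v}c_iz_{iC}\,dv\ \ge\ \frac1{1+\varepsilon}\int_0^1\tau(v)\,dv=\frac{\sum_k\lambda_k}{2+2\varepsilon}.$$

The result follows from (4.2). □

**Example (continued):** The solution with cost $3p$ gives no weight to columns with $C=\emptyset$. It violates the budget cut for $T=1$, and also equation (4.7) for $S=N$. The budget cut alone raises the bound to at least 1. □

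## 5 Conclusions

We have shown that the weak bounds of the formulation of Rostami et al. cannot be repaired, in the worst case, by any polynomial set of linking variables over the same columns that is chosen independently of the costs and probabilities. The gap remains $2^{\Omega(n/\log n)}$, whichever valid inequalities in those variables are added. A constant gap needs $2^{\Theta(\sqrt n)}$ linking variables, and a gap of exactly 1 needs one for every DP state but one. By contrast, $1+\log_{1+\varepsilon}(c(N)/c_{\min})$ budget cuts bring the root bound within a factor $2+2\varepsilon$ of the optimum.

These results concern the strength of the root relaxation. The lower bound is asymptotic, with constants far too large for benchmark instances, and it does not cover branching. The upper bounds do not imply fast algorithms, since the new rows make pricing harder; the budget cuts, for example, introduce knapsack-type terms. It remains open whether the factor $\log n$ in Corollary 1 can be removed, and whether budget cuts make branch-and-price competitive with the DP in practice.
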